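\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\ \Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
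\newcommand{\bS}{\mathbf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Group Selection in Quasipolynomial Time\\
and the Hardness of Exact Abelian Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group selection asks which permutation group comes closest to commuting with an $M\times M$ covariance matrix. The double-commutator method solves a linear relaxation over a basis supplied by the user. We treat the problem itself, with neither the group nor its coordinates given. We construct a deterministic algorithm that returns a group whose commutativity residual is within $\eps$ of the optimum in time $\exp(\poly(\kappa\log M/\eps))$, where $\kappa$ compares the largest off-diagonal entry with the root-mean-square entry. The optimum may be taken over all transitive subgroups of $S_M$, all regular subgroups, or all regular Abelian subgroups. No rank, spectral-gap or randomness assumption is made. In particular, the edit distance from an arbitrary graph to the nearest Cayley graph, or to the nearest vertex-transitive graph, can be approximated within $\eps M^2$ in quasipolynomial time. The proof rests on two structural results. The group averages of a bounded matrix, taken over all labelings of its coordinates, admit an $\eps$-cover of quasipolynomial size. Moreover, every bounded Hermitian matrix with transitive symmetry is close to one with a transitive symmetry group of quasipolynomial order. We then show that the error $\eps$ cannot be removed in the Abelian case. Under the Exponential Time Hypothesis, no quasipolynomial algorithm decides whether a covariance commutes exactly with a regular Abelian group, even when that group is prescribed to be $\mathbb{Z}_2^r$.
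\end{abstract}

\medskip\noindent\textbf{Index Terms}: Group selection, algebraic diversity, Cayley graphs, vertex-transitive graphs, approximation schemes, computational complexity.

\section{Introduction}

In the algebraic diversity framework~\cite{thornton_ad}, a covariance is estimated by averaging over the action of a finite group. For $G\subseteq S_M$, let $\mathbf{P}_g$ be the permutation matrix of $g$ and let
\begin{equation}
\cP_G(\mathbf{X})=\frac{1}{|G|}\sum_{g\in G}\mathbf{P}_g\mathbf{X}\mathbf{P}_g^T
\end{equation}
be the Reynolds projection. The estimator $\cP_G(\mathbf{x}\mathbf{x}^*)$ is unbiased for the covariance $\bR$ exactly when $G$ is \emph{matched}, meaning that every $\mathbf{P}_g$ commutes with $\bR$. We measure mismatch by the residual
\begin{equation}\label{eq:delta}
\delta(G,\bR)^2=\frac{1}{|G|}\sum_{g\in G}\frac{\|\mathbf{P}_g\bR-\bR\mathbf{P}_g\|_F^2}{\|\bR\|_F^2}.
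\end{equation}
A transitive subgroup of order $M$ is called \emph{regular}. These are the groups whose Cayley graphs have the $M$ coordinates as vertices. A matched regular Abelian group gives a fast Fourier transform that diagonalizes $\bR$.

\begin{problem}[Group Selection]\label{prob}
Given a nonzero Hermitian $\bR\in\mathbb{C}^{M\times M}$, minimize $\delta(G,\bR)$ over one of the following classes $\mathcal{G}$ of subgroups of $S_M$:
\begin{itemize}
\item[\textup{(T)}] all transitive subgroups;
\item[\textup{(R)}] all regular subgroups;
\item[\textup{(A)}] all regular Abelian subgroups;
\item[\textup{(F)}] all regular copies of a group of order $M$ given by its multiplication table.
\end{itemize}
\end{problem}

Thornton~\cite{thornton_dc} identifies selection among groups of order $M$ as the central problem of the framework. He measures the commutator with a Cayley adjacency matrix. The form~\eqref{eq:delta} needs no choice of generators and vanishes exactly for matched groups.

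\subsection{The Complexity Landscape}

The double-commutator eigenvalue problem of~\cite{thornton_dc} finds the best-commuting element in the span of a given basis. That element need not be a permutation. For proper subgroups of $S_M$, the recovery guarantees in~\cite{thornton_dc} assume that the family and its coordinates are known. Without this knowledge there are $2^{\Theta(M\log M)}$ candidates, even for the cyclic group.

Two standard tools do not close the gap. Babai's algorithm~\cite{babai} computes the exact symmetries of $\bR$ in quasipolynomial time, but an arbitrarily small perturbation can destroy all of them. Low-rank approximation in the cut norm~\cite{fk} tolerates noise, but it does not distinguish a random Cayley graph from a random graph.

We show that near-optimal selection is nevertheless possible in quasipolynomial time, while exact Abelian selection is not, under a standard complexity hypothesis.

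\subsection{Contributions}

\begin{enumerate}
\item We approximate Problem~\ref{prob} within an additive $\eps$, for each of the four classes, in time $\exp(\poly(\kappa\log M/\eps))$ (Theorem~\ref{thm:main}). This gives approximation schemes for the nearest Cayley graph and the nearest vertex-transitive graph (Corollary~\ref{cor:graph}), and a finite-sample guarantee (Corollary~\ref{cor:sample}).
\item We prove that each group average of a bounded matrix is described, up to relabeling and error $\eps$, by a number of bits polynomial in $1/\eps$ and the logarithm of the group order (Theorem~\ref{thm:cover}).
\item We prove that transitive groups of quasipolynomial order approximate all transitive symmetry (Theorem~\ref{thm:small}).
\item We rule out quasipolynomial algorithms for exact Abelian matching, and for recognizing Cayley graphs of Abelian groups or of $\mathbb{Z}_2^r$, under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}). Unconditionally, one covariance can have more than quasipolynomially many inequivalent matched groups (Proposition~\ref{prop:many}).
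\end{enumerate}

\subsection{Related Work}

\textbf{Matrix nearness and assignment.} Shah and Chandrasekaran~\cite{shah} study projection onto the commutant of a known group. Arora, Frieze and Kaplan~\cite{afk} align two \emph{given} bounded matrices within additive error $\eps M^2$ in quasipolynomial time. We use their method as a subroutine. Our main task is to supply the second matrix, which has up to $M$ free parameters.

\textbf{Cayley graph recognition.} A graph is a Cayley graph exactly when its automorphism group has a regular subgroup~\cite{sabidussi}. Polynomial algorithms are known for cyclic groups~\cite{ep} and for some other Abelian groups of small rank~\cite{np,ryabov}. Nedela and Ponomarenko~\cite{np} formulate the general recognition and listing problems. Permutation groups with exponentially many classes of regular elementary Abelian subgroups are constructed in~\cite{emp}, without the requirement that they be automorphism groups of matrices.

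\textbf{Short descriptions.} Theorem~\ref{thm:cover} describes a group element by function values in left and right contexts, as in automaton learning~\cite{angluin}, and uses the subproducts of Erd\H{o}s and R\'enyi~\cite{er}. The closest result we know is the count of low-rank group matrices over a finite field by Razborov and Yekhanin~\cite{ry}. Our matrices may have full rank.

\textbf{Private information retrieval.} Lemma~\ref{lem:poly} can be read as a two-server retrieval scheme. It extends the cubic scheme of~\cite{cgks}. Subpolynomial schemes are due to Dvir and Gopi~\cite{dg}, and a much smaller communication bound appears in~\cite{psm}, so we claim no new bound there. Our reduction needs a polynomial identity in characteristic two that can be composed with itself. Its final step uses the link between regular Abelian affine groups and commutative associative products~\cite{cds}.

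\section{Mathematical Preliminaries}

Throughout, $M\ge2$, $0<\eps\le1/2$, and logarithms are to base two. Matrix entries have rational real and imaginary parts, and factors polynomial in their bit length are suppressed. A matrix or function is \emph{bounded} if its values lie in the closed unit disc. The symbol $\E$ denotes an average.

\subsection{Residuals and Lag Functions}

Since $\cP_G$ is an orthogonal projection, expanding~\eqref{eq:delta} gives
\[
\delta(G,\bR)^2=2\|\bR-\cP_G(\bR)\|_F^2/\|\bR\|_F^2 .
\]
Let $b=\max_{i\ne j}(|\mathrm{Re}\,R_{ij}|+|\mathrm{Im}\,R_{ij}|)$ and put
\begin{equation}
\kappa=\max\{1,\ bM/\|\bR\|_F\}.
\end{equation}
If $b=0$, all transitive groups are optimal. Otherwise let $\bA$ be the off-diagonal part of $\bR$ divided by $b$. It is bounded. Write $\dist(G)=\|\bA-\cP_G(\bA)\|_F/M\le1$. All transitive groups average the diagonal in the same way, so
\begin{equation}\label{eq:split}
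\delta(G,\bR)^2=c_{\bR}+2\Big(\frac{bM}{\|\bR\|_F}\Big)^2\dist(G)^2,
\end{equation}
where $c_{\bR}$ does not depend on the transitive group $G$.

\begin{definition}[Lag Function]
For a finite group $\Gamma$ and a map $\pi:\Gamma\to[M]$, the lag function of $\bA$ is
\[
s_\pi(h)=\E_{z\in\Gamma}\,A(\pi(z),\pi(zh)).
\]
\end{definition}

Let $\Gamma_0\subseteq\Gamma$ be a subgroup of index $M$. A \emph{labeling} is a bijection $\pi:\Gamma/\Gamma_0\to[M]$, which we also regard as a map on $\Gamma$. It carries left multiplication to a transitive group $G_\pi\subseteq S_M$, and every transitive group arises in this way. The regular groups arise with $\Gamma_0=1$. We have
\begin{equation}
\cP_{G_\pi}(\bA)(\pi(x),\pi(y))=s_\pi(x^{-1}y),
\end{equation}
and $s_\pi$ is constant on the double cosets of $\Gamma_0$.

\subsection{Three Standard Tools}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\mathcal{F}$ be a finite family of functions of modulus at most $2$ on a finite probability space. For every $d\ge C\eta^{-2}\log(2|\mathcal{F}|)$, with $C$ an absolute constant, there is a list of $d$ points on which the average of each $f\in\mathcal{F}$ is within $\eta$ of $\E f$.
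\end{lemma}

This follows from Hoeffding's inequality and a union bound. The next two lemmas are proved in the appendices, in the form that we need.

\begin{lemma}[Dense Assignment~\cite{afk}]\label{lem:qap}
Given $Q:[M]^4\to[-1,1]$, a permutation $\pi$ maximizing $\E_{x,y}Q(x,\pi x,y,\pi y)$ within $\eps$ can be found deterministically in time $\exp(\poly(\log M/\eps))$.
\end{lemma}

\begin{lemma}[Listing Groups]\label{lem:list}
Multiplication tables for all groups of order at most $n$, together with all their subgroups, can be listed in time $\exp(\poly(\log n))$.
\end{lemma}

\section{The Lag-Function Cover}

\begin{theorem}[Covering]\label{thm:cover}
Given a bounded $M\times M$ matrix $\bA$ and a group $\Gamma$ of order $n\ge M$, one can compute in time $\exp(\poly(\log n/\eps))$ a list of bounded functions on $\Gamma$ with the following property. For every map $\pi:\Gamma\to[M]$, some $s$ in the list satisfies
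\[
\E_{h\in\Gamma}|s(h)-s_\pi(h)|\le\eps .
\]
\end{theorem}

The idea is to predict $s_\pi(xy)$ from a few values $s_\pi(xb)$ and a few values $s_\pi(ay)$. Each prediction multiplies the error by a constant. Every group element is a product of $O(\log n)$ generators, so a balanced recursion has depth $O(\log\log n)$ and loses only a polylogarithmic factor.

\subsection{Codes and Their Decoding}

Fix $\eta>0$ and let $k=\lceil C'\eta^{-2}\log n\rceil$ for a large constant $C'$. Put $\Sigma=[M]^k$ and
\[
B(u,v)=\frac1k\sum_{i=1}^kA(u_i,v_i)\qquad(u,v\in\Sigma).
\]
The function $B$ is bounded and does not depend on $\pi$. Note that
\[
s_\pi(xy)=\E_zA(\pi(zx^{-1}),\pi(zy)).
\]
By Lemma~\ref{lem:sample}, there are $z_1,\dots,z_k\in\Gamma$ such that the tuples $\alpha(x)=(\pi(z_ix^{-1}))_i$ and $\beta(y)=(\pi(z_iy))_i$ satisfy
\begin{equation}\label{eq:factor}
|B(\alpha(x),\beta(y))-s_\pi(xy)|\le\eta\quad(x,y\in\Gamma).
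\end{equation}

Let $d=\lceil C'\eta^{-2}\log(n|\Sigma|)\rceil$. Fix an ordering of $\Sigma$ and an $\eta$-net of the unit disc with $O(\eta^{-2})$ points.

\begin{definition}[Code]
Let $1\le m,m'\le d$. A code of depth $\ell$ and shape $(m,m')$ determines an array $F(i,e,j)$, where $i\in[m]$, $e\in\{0,1\}^{2^\ell}$ and $j\in[m']$, as follows.

A code of depth $0$ is such an array with entries in the $\eta$-net.

A code of depth $\ell+1$ consists of elements $u^1,\dots,u^d,v^1,\dots,v^d$ of $\Sigma$ and two codes of depth $\ell$, of shapes $(m,d)$ and $(d,m')$. Let $F'$ and $F''$ be their arrays. Breaking ties by the fixed ordering, set
\begin{align}
\phi(i,e)&=\arg\min_{u\in\Sigma}\E_{j}|B(u,v^j)-F'(i,e,j)|,\label{eq:phi}\\
\psi(e',j)&=\arg\min_{v\in\Sigma}\E_{i}|B(u^i,v)-F''(i,e',j)|.\label{eq:psi}
\end{align}
Its array is $F(i,ee',j)=B(\phi(i,e),\psi(e',j))$, where $ee'$ is the concatenation.
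\end{definition}

For a sequence $g=(g_1,\dots,g_L)$ in $\Gamma$ and $e\in\{0,1\}^L$, write $g^e=g_1^{e_1}\cdots g_L^{e_L}$.

\begin{lemma}[Stable Decoding]\label{lem:decode}
Fix $\pi$. For every sequence $g\in\Gamma^{2^\ell}$ and all lists $c\in\Gamma^m$ and $c'\in\Gamma^{m'}$, there is a code of depth $\ell$ and shape $(m,m')$ with
\[
\E_{i,e,j}|F(i,e,j)-s_\pi(c_i\,g^e\,c'_j)|\le3\cdot4^\ell\eta .
\]
\end{lemma}

\begin{proof}
Write $s=s_\pi$. We prove the bound $\eta_\ell$, where $\eta_0=\eta$ and $\eta_{\ell+1}=4\eta_\ell+5\eta$. This suffices because $\eta_\ell=(8\cdot4^\ell-5)\eta/3$. At depth $0$, round the true values.

At depth $\ell+1$, split $g$ into halves $g'$ and $g''$. Uniform choices of $(i,e)$ and $(e',j)$ give independent random elements
\[
x=c_i\,(g')^{e},\qquad y=(g'')^{e'}c'_j .
\]

\emph{Left half.} By Lemma~\ref{lem:sample}, choose values $b_1,\dots,b_d$ of $y$ such that, for all $u\in\Sigma$ and $x_0\in\Gamma$, the average of $|B(u,\beta(b_j))-s(x_0b_j)|$ is within $\eta$ of
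\[
D_{x_0}(u)=\E_y|B(u,\beta(y))-s(x_0y)|.
\]
Put $v^j=\beta(b_j)$, and obtain $F'$ by induction for $g'$ and the lists $c,b$. Let
\[
r(i,e)=\E_j|F'(i,e,j)-s(xb_j)|,
\]
whose average is at most $\eta_\ell$. For every $u$, the objective in~\eqref{eq:phi} is within $\eta+r(i,e)$ of $D_x(u)$. Also $D_x(\alpha(x))\le\eta$ by~\eqref{eq:factor}. Hence $D_x(\phi(i,e))\le3\eta+2r(i,e)$. Averaging gives
\begin{equation}\label{eq:left}
\E\,|B(\phi,\beta(y))-s(xy)|\le3\eta+2\eta_\ell .
\end{equation}

\emph{Right half.} The function $\phi$ is now fixed. By Lemma~\ref{lem:sample}, choose values $(a_1,u^1),\dots,(a_d,u^d)$ of the random pair $(x,\phi)$ such that, for all $v\in\Sigma$ and $y_0\in\Gamma$, the average of $|B(u^i,v)-s(a_iy_0)|$ is within $\eta$ of
\[
D'_{y_0}(v)=\E_{(x,\phi)}|B(\phi,v)-s(xy_0)|.
\]
Obtain $F''$ by induction for $g''$ and the lists $a,c'$. Let
\[
r'(e',j)=\E_i|F''(i,e',j)-s(a_iy)|,
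\]
whose average is at most $\eta_\ell$. For every $v$, the objective in~\eqref{eq:psi} is within $\eta+r'(e',j)$ of $D'_y(v)$. Hence
\[
D'_y(\psi(e',j))\le D'_y(\beta(y))+2\eta+2r'(e',j).
\]
The average of the left side is the error of $F$. By~\eqref{eq:left}, the average of the right side is at most $5\eta+4\eta_\ell$.
\end{proof}

\begin{remark}
The decoder need not recover $\alpha$ or $\beta$, which may not be identifiable. It fits $\psi$ against samples of the decoded tuples $\phi$. This is why no separation between the rows of $\bA$ is required.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:cover}}

Let $L$ be the least power of two with $L\ge2\log n+2$. For $g\in\Gamma^L$, let $p_h$ be the fraction of $e\in\{0,1\}^L$ with $g^e=h$. If $g$ is uniform and $e\ne e'$, then $g^e=g^{e'}$ has probability $1/n$, because some $g_i$ occurs exactly once in this equation. Thus
\[
\E_g\sum_h(p_h-1/n)^2\le2^{-L}\le1/(4n^2).
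\]
Exhaustive search therefore finds a sequence $g$ with $p_h\ge1/(2n)$ for all $h$.

Set $\eta=\eps/(6L^2)$. For each code of depth $\log L$ and shape $(1,1)$, output the function whose value at $h$ is the average of $F(1,e,1)$ over all $e$ with $g^e=h$. Given $\pi$, apply Lemma~\ref{lem:decode} with $c=c'=(1)$. The resulting function has mean error at most $2\cdot3L^2\eta=\eps$.

A code has $O(Ld^2\log(1/\eta)+Ldk\log M)$ bits, which is $\poly(\log n/\eps)$. Its array is computable in time polynomial in $2^L$, $d$ and $|\Sigma|=M^k$. This gives the stated running time.\qed

\section{Small Transitive Groups Suffice}

The cost of Theorem~\ref{thm:cover} depends on $\log|\Gamma|$, and a transitive group can have exponential order. The next theorem removes this obstacle.

\begin{theorem}[Small Approximating Group]\label{thm:small}
Let $\bS$ be a bounded Hermitian $M\times M$ matrix invariant under a transitive group. There is a matrix $\bS'$ with $\|\bS-\bS'\|_F\le\eps M$ that is invariant under a transitive group of order at most $\exp(\poly(\log M/\eps))$.
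\end{theorem}

We use two consequences of the classification of finite simple groups. First, there is an absolute constant $c$ with the following property: if $Y$ is a conjugation-invariant subset of a non-Abelian finite simple group $T$ and $|Y|\ge2$, then $Y^m=T$ for all $m\ge c\log|T|/\log|Y|$~\cite{ls}. Second, every element of a finite quasisimple group is a product of two commutators~\cite{lost}.

\begin{proof}
Put $\lambda=\log M$ and $\tau=\eps/(2\lambda)$. Let $G$ be the given group. Let $d(x,y)$ be the root-mean-square difference between rows $x$ and $y$ of $\bS$, and set $\|g\|=\max_xd(x,gx)$. This length is subadditive and invariant under inversion and conjugation. Hence group commutators satisfy $\|[g,h]\|\le2\|g\|$. Call a subgroup \emph{$\rho$-small} if all its elements have length at most $\rho$.

\emph{Reduction.} Suppose that $G$ has a nontrivial $\tau$-small normal subgroup. Average $\bS$ over pairs of its orbits. This changes $\bS$ by at most $2\tau$ in root mean square: $\tau$ for the rows and $\tau$ for the columns. Pass to the matrix indexed by the orbits and to the induced permutation group. The degree at least halves, so this can happen at most $\lambda$ times.

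The final matrix, pulled back to $[M]$, is $\bS'$. It is constant on pairs of blocks of a partition into equal parts. It is invariant under the transitive product of the final group with a cyclic group acting within the blocks. It therefore suffices to bound $|G|$ when $G$ has degree at most $M$ and no nontrivial $\tau$-small normal subgroup. We first record two facts in this case.

(a) \emph{A $(\tau/\lambda)$-small subgroup whose distinct conjugates commute elementwise is trivial.} Fix a point $x$. Choose conjugates one at a time, each enlarging the orbit of $x$ under the product chosen so far. The old product is normal in the new one, so each step at least doubles the orbit. After at most $\lambda$ steps we reach the orbit of the normal closure, and all its points are within $\tau$ of $x$. The normal closure is thus $\tau$-small, and so trivial.

(b) \emph{For $0<\rho\le1$ there is a $\rho$-small subgroup $K_\rho$ with $\log[G:K_\rho]=O(\lambda^2/\rho^2)$.} Two rows at distance more than $\rho$ differ in at least a $\rho^2/4$ fraction of their positions. By a union bound, some set of $O(\lambda/\rho^2)$ positions distinguishes all such pairs. Let $K_\rho$ be its pointwise stabilizer. For $g\in K_\rho$, rows $x$ and $gx$ agree on the set, so $d(x,gx)\le\rho$.

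\emph{A self-centralizing subgroup.} Let $Z$ be maximal among the Abelian normal subgroups of $G$. Let $D/Z$ be the product of the minimal normal subgroups of $G/Z$ that lie in $C_G(Z)/Z$. Then $C_G(D)=Z$. Otherwise $C_G(D)/Z$ would contain one of these minimal normal subgroups, whose preimage would be Abelian and larger than $Z$. Consequently
\[
|G|\le|Z|\,|\Aut(D)|\le|D|^{1+\log|D|}.
\]
By (b), it remains to find $\rho\ge1/\poly(\lambda/\eps)$ with $K_\rho\cap D=1$. Write
\[
D/Z=D_0/Z\times T_1\times\dots\times T_r,
\]
where $D_0$ is normal in $G$, the quotient $D_0/Z$ is Abelian, and each $T_i$ is non-Abelian simple.

\emph{The Abelian part.} Let $\rho\le\tau/(2\lambda)$. The center of $D_0$ is $Z$, by maximality. For each $h\in D_0$, the set $\{[g,h]:g\in K_\rho\cap D_0\}$ is a $2\rho$-small subgroup of $Z$, and is trivial by (a). Thus $K_\rho\cap D_0\subseteq Z$, and (a) gives $K_\rho\cap D_0=1$.

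\emph{The simple factors.} Let $\widetilde T\subseteq D$ be the preimage of $T=T_i$. Let $Y_\rho\subseteq T$ be the image of the set of elements of $\widetilde T$ of length at most $\rho$. The derived subgroup of $\widetilde T$ is quasisimple and subnormal in $G$, so its distinct conjugates commute.

If $Y_\rho^m=T$, then every commutator in $\widetilde T$ has length at most $2m\rho$, since $Z$ is central in $\widetilde T$. The derived subgroup is then $4m\rho$-small, and (a) forces $4m\rho>\tau/\lambda$. The covering bound of~\cite{ls} now gives an absolute constant $0<c'\le1$ such that
\begin{equation}\label{eq:simple}
c'(\tau/\lambda)\log|Y_\rho|\le\rho\log|T|
\end{equation}
for all $\rho>0$. At $\rho_1=c'\tau/(2\lambda)$ this says $|Y_{\rho_1}|\le|T|^{1/2}$. But $|Y_{\rho_1}|\ge|T|/[G:K_{\rho_1}]$, so $\log|T|\le\poly(\lambda/\eps)$.

By~\eqref{eq:simple} again, there is $\rho\ge1/\poly(\lambda/\eps)$ with $\rho\le\tau/(2\lambda)$ such that $Y_{2\rho}=\{1\}$ for every factor. If $g\in K_\rho\cap D$, its commutators with elements of $\widetilde T$ lie in $\widetilde T$ and have length at most $2\rho$. They therefore lie in $Z$. This holds for every factor, so $g\in D_0$, and hence $g=1$.
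\end{proof}

\section{Algorithm}

\begin{theorem}[Near-Optimal Group Selection]\label{thm:main}
For each class $\mathcal{G}$ in Problem~\ref{prob}, Algorithm~\ref{alg} returns $G\in\mathcal{G}$ with
\[
\delta(G,\bR)\le\min_{G'\in\mathcal{G}}\delta(G',\bR)+\eps .
\]
It is deterministic and runs in time $\exp(\poly(\kappa\log M/\eps))$.
\end{theorem}

\begin{algorithm}[t]
\caption{Group Selection by Lag-Function Covering}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Hermitian $\bR$, class $\mathcal{G}$, accuracy $\eps$
\STATE Form $\bA$ and set $\eps_1\leftarrow\eps^2/(18\kappa^2)$
\STATE For (T), list all $(\Gamma,\Gamma_0)$ with $[\Gamma:\Gamma_0]=M$ and $|\Gamma|$ within the bound of Theorem~\ref{thm:small} at accuracy $\eps_1$. Otherwise list the permitted $\Gamma$ of order $M$, with $\Gamma_0=1$
\FOR{each listed pair $(\Gamma,\Gamma_0)$}
\FOR{each $s$ in the $\eps_1$-cover of Theorem~\ref{thm:cover}}
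\STATE Average $s$ over the double cosets of $\Gamma_0$
\STATE Find a labeling $\pi$ minimizing~\eqref{eq:cost} within $4\eps_1$, using Lemma~\ref{lem:qap}
\ENDFOR
\ENDFOR
\RETURN the group $G_\pi$ of least residual
\end{algorithmic}
\end{algorithm}

\begin{proof}
For bounded $s$ constant on double cosets, put
\begin{equation}\label{eq:cost}
\cost(\pi,s)=\E_{x,y}|A(\pi(x),\pi(y))-s(x^{-1}y)|^2 .
\end{equation}
The summands lie in $[0,4]$, so Lemma~\ref{lem:qap} applies. Orthogonality of the Reynolds projection gives
\[
\cost(\pi,s)=\dist(G_\pi)^2+\E|s-s_\pi|^2 .
\]

Let $G^*$ be optimal. Some listed pair has a labeling $\pi^*$ with
\[
\dist(G_{\pi^*})^2\le\dist(G^*)^2+3\eps_1 .
\]
For (R), (A) and (F), take $G_{\pi^*}=G^*$. For (T), apply Theorem~\ref{thm:small} to $\cP_{G^*}(\bA)$.

Some $s$ in the cover has $\E|s-s_{\pi^*}|\le\eps_1$, and averaging over double cosets preserves this bound. Thus $\E|s-s_{\pi^*}|^2\le2\eps_1$. The labeling $\pi$ found for this $s$ satisfies
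\[
\dist(G_\pi)^2\le\cost(\pi,s)\le\dist(G^*)^2+9\eps_1 .
\]
By~\eqref{eq:split}, $\delta(G_\pi,\bR)^2\le\delta(G^*,\bR)^2+\eps^2$.

\emph{Complexity.} Every listed group has $\log|\Gamma|\le\poly(\log M/\eps_1)$. The time bound follows from Lemmas~\ref{lem:qap} and~\ref{lem:list} and Theorem~\ref{thm:cover}.
\end{proof}

\begin{remark}
The time is quasipolynomial whenever $\kappa$ and $1/\eps$ are polylogarithmic in $M$. This includes full-rank covariances with unit diagonal and off-diagonal entries $O(\sqrt{\log M/M})$. It excludes strongly banded covariances, for which $\kappa$ can be of order $\sqrt M$. Classes (A) and (F) do not need the classification of finite simple groups.
\end{remark}

\begin{corollary}[Nearest Symmetric Graph]\label{cor:graph}
Given a graph on $M$ vertices, one can find in time $\exp(\poly(\log M/\eps))$ a Cayley graph on the same vertices whose edit distance from it is within $\eps M^2$ of the minimum. The same holds for Abelian Cayley graphs and for vertex-transitive graphs.
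\end{corollary}

\begin{proof}
Let $\bA$ be the adjacency matrix. Taking the majority value on each orbit of pairs, with ties resolved to $0$, gives a $G_\pi$-invariant graph. Its mean absolute difference from $\bA$ is $m(\pi)=\E\min(s_\pi,1-s_\pi)$, and no $G_\pi$-invariant matrix is closer in this sense.

Run Algorithm~\ref{alg} with $\eps_1=\eps/7$ and the following changes. After averaging, replace $s$ by the indicator of $\{\mathrm{Re}\,s>1/2\}$, and return the best majority graph. Some listed pair has a labeling $\pi^*$ with $m(\pi^*)$ within $\eps_1$ of the optimum. In the vertex-transitive case this follows from Theorem~\ref{thm:small}, applied to an optimal graph. If $\E|s-s_{\pi^*}|\le\eps_1$, the indicator has cost at most $m(\pi^*)+2\eps_1$ at $\pi^*$. The assignment step adds at most $4\eps_1$, and passing to the majority graph does not increase the cost.
\end{proof}

\begin{corollary}[Finite Samples]\label{cor:sample}
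Let $\widehat{\bR}$ be the sample covariance of at least $10(\Tr\bR)^2/(\eps^2\|\bR\|_F^2)$ independent circular complex Gaussian snapshots with covariance $\bR$. With probability at least $0.9$, Algorithm~\ref{alg} applied to $\widehat{\bR}$ returns a group whose residual for $\bR$ is within $5\eps$ of the optimum.
\end{corollary}

\begin{proof}
With $L$ snapshots, $\E\|\widehat{\bR}-\bR\|_F^2=(\Tr\bR)^2/L$. By Markov's inequality, $\|\widehat{\bR}-\bR\|_F\le\eps\|\bR\|_F$ with probability at least $0.9$. Each $I-\cP_G$ is a contraction, so the loss is at most $2\sqrt2\,\eps+\eps(1+\eps)\le5\eps$.
\end{proof}

\section{Exact Abelian Matching is Hard}

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{cN})$~\cite{ip}.

\begin{theorem}[Hardness of Exact Matching]\label{thm:hard}
A 3SAT formula of size $N$ can be transformed, in time $\poly(M)$, into a graph on $M=2^r$ vertices with
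\[
r=2^{O(\sqrt{\log N\log\log N})},
\]
such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, the graph is a Cayley graph of $\mathbb{Z}_2^r$;
\item[(ii)] otherwise it is not a Cayley graph of any Abelian group.
\end{enumerate}
Consequently, under ETH, the existence of a matched group in class \textup{(A)}, or in class \textup{(F)} with $\Gamma=\mathbb{Z}_2^r$, cannot be decided in time
\begin{equation}\label{eq:lower}
\exp\exp\Big(o\Big(\frac{(\log\log M)^2}{\log\log\log M}\Big)\Big).
\end{equation}
\end{theorem}

Quasipolynomial time is $\exp\exp(O(\log\log M))$, so it is excluded. The difficulty is that $N$ independent choices must fit into a group whose rank is $N^{o(1)}$. The following identity makes room for them.

\subsection{Translation Polynomials}

Let $q$ be a power of two, $t=q+1$, and $K=\mathbb{F}_{2^\sigma}$. A monomial in $Z=(Z_1,\dots,Z_t)$ is \emph{reduced} if all its exponents are below $|K|$. Let $\mathcal{T}$ be the set of reduced monomials involving at most two variables, including $1$. Put $H=K^{\mathcal{T}}$ and $h(Z)=(\mu(Z))_{\mu\in\mathcal{T}}$. The map $h:K^t\to H$ is injective and nowhere zero. Let $X=(X_\mu)_{\mu\in\mathcal{T}}$ be further variables.

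\begin{lemma}[Translation Identity]\label{lem:poly}
For every $f:K^t\to K$ there is $P_f\in K[Z,X]$, homogeneous of degree $q$ in $X$ and of degree less than $q$ in $Z$, such that
\begin{equation}\label{eq:trans}
P_f(z,x+\lambda h(z))=P_f(z,x)+\lambda^qf(z)
\end{equation}
for all $z\in K^t$, $x\in H$ and $\lambda\in K$.
\end{lemma}

\begin{proof}
Every $f$ is a linear combination of reduced monomials. We prove the following for $m=1,2,4,\dots,q$. For each reduced $\mu$ involving at most $m+1$ variables, there is $P^m_\mu$, homogeneous of degree $m$ in $X$ and of degree less than $m$ in $Z$, with
\[
P^m_\mu(Z,X+\lambda h(Z))=P^m_\mu(Z,X)+\lambda^m\mu(Z).
\]
For $m=1$ take $X_\mu$.

To pass from $m$ to $2m$, write $\mu=\mu_1\cdots\mu_{2m+1}$ as a product of powers of distinct variables, allowing zeroth powers. Start from $\nu_0=\mu_1\cdots\mu_m$. Multiply by $\mu_{m+1}$, divide by $\mu_1$, multiply by $\mu_{m+2}$, divide by $\mu_2$, and so on, ending with multiplication by $\mu_{2m+1}$. Carry this out one linear factor at a time. The sequence ends at $\mu/\nu_0$. For each of its terms $\nu$, both $\nu$ and $\mu/\nu$ involve at most $m+1$ variables.

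Call divisors $w,w'$ of $\mu$ adjacent if $\mu/(ww')$ is $1$ or a single variable. Loops are allowed. Two consecutive terms of the sequence have the form $\nu$ and $\nu Z_i$, in some order, and both are adjacent to $\mu/(\nu Z_i)$. The last term is adjacent to the first. This gives a closed walk $w_0,w_1,\dots,w_n=w_0$ of odd length $n$, each of whose vertices involves at most $m+1$ variables. Define
\[
P^{2m}_\mu=\sum_{j=0}^{n-1}\frac{\mu}{w_jw_{j+1}}\,P^m_{w_j}P^m_{w_{j+1}} .
\]
Its degree in $Z$ is at most $2(m-1)+1$. Replacing $X$ by $X+\lambda h(Z)$ adds
\[
\lambda^m\sum_j\Big(\frac{\mu}{w_j}P^m_{w_j}+\frac{\mu}{w_{j+1}}P^m_{w_{j+1}}\Big)+n\lambda^{2m}\mu .
\]
Each term of the sum occurs twice and $n$ is odd. In characteristic two the result is $\lambda^{2m}\mu$.
\end{proof}

For $i\in K^t$, write $P_i$ for the polynomial attached to the indicator function of $\{i\}$.

\subsection{The Coloring}

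By a polynomial reduction~\cite{tovey}, we may assume that each clause has three literals and each variable occurs at most four times. Give each clause and each variable three possible \emph{labels}. A clause label selects one of its literals. For a variable, label $1$ means true and labels $2,3$ mean false.

A \emph{conflict} is a tuple $(i,j,k,j')$ such that label $j'$ of variable $k$ falsifies the $j$th literal of clause $i$. The formula is satisfiable exactly when labels can be chosen avoiding all conflicts. A clause lies in at most $6$ conflicts and a variable in at most $8$. Divide the conflicts greedily into $13$ classes, so that no two in a class share a clause or a variable. Identify the clauses with distinct points of $K^t$, and do the same for the variables.

Let $V$ be the space of $\mathcal{T}$-tuples of polynomials in $K[Z]$ of degree at most $2q$. Put
\[
\Omega_0=H\times H\times V\times V .
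\]
For $p=(x,y,v_1,v_2)\in\Omega_0$ and $i\in K^t$, define polynomials in $Z$ by
\begin{gather*}
\alpha_i(p)=P_i(Z,x)^q,\qquad\beta_i(p)=P_i(Z,y)^q,\\
\gamma_{i,j}(p)=P_i(Z,v_j(Z))\quad(j=1,2),
\end{gather*}
and put $\gamma_{i,3}=\gamma_{i,1}+\gamma_{i,2}$. The degrees of $\alpha_i$ and $\beta_i$ are at most $q^2$, and that of $\gamma_{i,j}$ is at most $3q^2$. Let $a_i(p)$, $b_i(p)$ and $c_{i,j}(p)$ be their values at $Z=i$. Define
\[
\nu_{i,1}=c_{i,1},\quad\nu_{i,2}=c_{i,2},\quad\nu_{i,3}=c_{i,3}+a_ib_i .
\]
Thus
\begin{equation}\label{eq:sum}
\nu_{i,1}+\nu_{i,2}+\nu_{i,3}=a_ib_i .
\end{equation}
Let $U_i\subseteq\Omega_0$ be the subspace on which $x$, $y$, $v_1(i)$ and $v_2(i)$ all lie in $Kh(i)$. Identity~\eqref{eq:trans} gives two properties.
\begin{enumerate}
\item[(P1)] If $f$ is $a_i$, $b_i$ or $c_{i,j}$, then $f(p+u)=f(p)+f(u)$ for $p\in\Omega_0$ and $u\in U_i$. The map $(a_i,b_i,c_{i,1},c_{i,2})$ takes $U_i$ onto $K^4$.
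\item[(P2)] For $i'\ne i$, the values at $Z=i$ of $\alpha_{i'}$, $\beta_{i'}$ and $\gamma_{i',j}$ are constant on each coset of $U_i$.
\end{enumerate}

Let $Z'$ be a second set of $t$ variables. Let $W$ consist of tuples $(w_1,\dots,w_{13})$, where each $w_m$ is a quadruple of polynomials in $K[Z,Z']$ of degree at most $4q^2$. The point set is
\[
\Omega=\Omega_0\times\Omega_0\times W .
\]
For a conflict $\chi=(i,j,k,j')$ in class $m$, put $U_\chi=U_i\times U_k\times W$. Define $\Lambda_\chi:\Omega\to K^{10}$ by $\Lambda_\chi(p,p',w)=(\xi,\nu,\nu',\zeta)$, where
\begin{gather*}
\xi=(a_i(p),b_i(p),a_k(p'),b_k(p')),\\
\nu=\nu_{i,j}(p),\quad\nu'=\nu_{k,j'}(p'),\quad\zeta=w_m(i,k).
\end{gather*}
Equip $K^{10}$ with the quadratic form $Q=\xi\cdot\zeta+\nu\nu'$. Its polar form $\langle\cdot,\cdot\rangle$ is nondegenerate.

For $u=(x,y,v_1,v_2)$, let $\theta(u)$ record the pair $(x,y)$, the set $\{i:u\in U_i\}$, and, when $x=y=0$, also $(v_1,v_2)$. The \emph{color} of a pair $\omega=(p,p',w)$, $\tilde\omega=(\tilde p,\tilde p',\tilde w)$ records:
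\begin{enumerate}
\item[(C1)] $\theta(p+\tilde p)$, $\theta(p'+\tilde p')$, and whether $\omega=\tilde\omega$;
\item[(C2)] the value $Q(\Lambda_\chi(\omega)+\Lambda_\chi(\tilde\omega))$, for each conflict $\chi$ with $\omega+\tilde\omega\in U_\chi$.
\end{enumerate}
This coloring is symmetric.

\subsection{From a Solution to a Group}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, a regular elementary Abelian $2$-group preserves the coloring.
\end{lemma}

\begin{proof}
Let $\ell_{i,j}$ and $\ell'_{k,j'}$ be the indicators of a conflict-free choice of labels. We construct a bijection $T$ of $\Omega$ such that the color of $(T\omega,T\tilde\omega)$ depends only on $\omega+\tilde\omega$. Conjugating the translations by $T$ then gives the group.

Let $T_0:\Omega_0\to\Omega_0$ fix $x$ and $y$ and, for $j=1,2$, replace $v_j$ by
\[
v_j+\sum_{\text{clauses }i}\ell_{i,j}\,P_i(Z,x)P_i(Z,y)\,h(i).
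\]
Define $T_0'$ in the same way from the variables and $\ell'$. Suppose that $x$ and $y$ move by multiples of $h(i)$, and evaluate the sum at $Z=i$. Only the term indexed by $i$ can change, and it changes by a multiple of $h(i)$. Hence $\theta(T_0p+T_0\tilde p)=\theta(p+\tilde p)$. Moreover, by~\eqref{eq:trans}, for a clause $i$ and on each coset of $U_i$,
\begin{equation}\label{eq:shift}
\nu_{i,j}\circ T_0=c_{i,j}+\ell_{i,j}\,a_ib_i+\text{constant}
\end{equation}
for $j=1,2$. This also holds for $j=3$, because $\ell_{i,1}+\ell_{i,2}+1=\ell_{i,3}$ in $K$. The same statements hold for $T_0'$.

Set $T(p,p',w)=(T_0p,T_0'p',w+\Phi(p,p'))$. Here $\Phi_m$ is the sum, over the conflicts $(i,j,k,j')$ in class $m$, of
\[
\big(\ell\,\beta_i\gamma'_{k,j'},\ \ell\,\alpha_i\gamma'_{k,j'},\ \ell'\beta'_k\gamma_{i,j},\ \ell'\alpha'_k\gamma_{i,j}\big),
\]
with $\ell=\ell_{i,j}$ and $\ell'=\ell'_{k,j'}$. Primed polynomials are formed from $p'$ and written in $Z'$. The map $T$ is triangular, hence bijective, and it preserves (C1).

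Fix a conflict $\chi$ and a coset of $U_\chi$. By (P2), the other conflicts in its class contribute constants to $\Phi_m(i,k)$. Write $c=c_{i,j}(p)$ and $c'=c_{k,j'}(p')$. By~\eqref{eq:shift}, up to an additive constant, $\Lambda_\chi\circ T$ has coordinates
\begin{gather*}
\xi,\qquad c+\ell\xi_1\xi_2,\qquad c'+\ell'\xi_3\xi_4,\\
\zeta+(\ell\xi_2c',\ \ell\xi_1c',\ \ell'\xi_4c,\ \ell'\xi_3c).
\end{gather*}
Let $\Delta$ denote the difference between the values at two points of the coset. In characteristic two, any three functions satisfy
\[
\Delta f\,\Delta(gu)+\Delta g\,\Delta(fu)+\Delta u\,\Delta(fg)=\Delta f\,\Delta g\,\Delta u .
\]
Using this identity and $\ell\ell'=0$, the value in (C2) for the image pair is
\begin{multline*}
\Delta\xi\cdot\Delta\zeta+\Delta c\,\Delta c'\\
+\ell\,\Delta\xi_1\Delta\xi_2\Delta c'+\ell'\,\Delta\xi_3\Delta\xi_4\Delta c .
\end{multline*}
By (P1), this depends only on the sum of the two points.
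\end{proof}

\subsection{From a Group to a Solution}

\begin{lemma}\label{lem:sound}
If a regular Abelian group $G$ preserves the coloring, the formula is satisfiable.
\end{lemma}

\begin{proof}
By (C1), $G$ induces an action on each of the two factors $\Omega_0$. These actions are transitive and Abelian, so an element fixing one point of a factor acts trivially on that factor. On each factor, an element of $G$ shifts $(x,y)$ by a constant and preserves the difference between two points with the same $(x,y)$.

For a clause $i$, let $g_1,g_2\in G$ send $0$ to the points whose first components are $(h(i),0,0,0)$ and $(0,h(i),0,0)$ and whose other components vanish. Let $\ell_{i,j}\in K$ be the value of $\nu_{i,j}$ on the first component of $g_1g_2(0)$. That component has $x=y=h(i)$, so~\eqref{eq:sum} gives $\sum_j\ell_{i,j}=1$. For a variable $k$, define $g_3,g_4$ and $\ell'_{k,j'}$ in the same way from the second factor.

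Every clause and every variable thus has a label of nonzero weight. It suffices to prove $\ell_{i,j}\ell'_{k,j'}=0$ for each conflict $\chi=(i,j,k,j')$.

\emph{Affine action.} Write $\Lambda=\Lambda_\chi$ and $E=K^{10}$, with standard basis $e_1,\dots,e_{10}$. By (P1), $\Lambda(U_\chi)=E$. Also $\Lambda(0)=0$ and $\Lambda(g_a(0))=e_a$ for $1\le a\le4$. Each $g_a$ preserves $U_\chi$, by (C1). For $\omega\in U_\chi$ put $L_a(\omega)=\Lambda(g_a\omega)+e_a$. Polarizing (C2) gives
\[
\langle L_a(\omega),L_a(\tilde\omega)\rangle=\langle\Lambda(\omega),\Lambda(\tilde\omega)\rangle .
\]
Choose ten points $\tilde\omega$ whose images under $L_a$ form a basis. Nondegeneracy then shows that $L_a(\omega)$ is a linear function of $\Lambda(\omega)$. Thus $g_a$ induces on $E$ a map
\[
u\mapsto e_a+(I+N_a)u,
\]
where $I+N_a$ preserves the polar form. These maps commute, so
\begin{equation}\label{eq:comm}
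N_ae_b=N_be_a,\qquad N_aN_b=N_bN_a .
\end{equation}

Let $E_1=\{\xi=0\}$ and $E_2=E_1^\perp=\{\xi=0,\ \nu=\nu'=0\}$. Since $g_a$ shifts $\xi$ by a constant, $N_aE\subseteq E_1$.

If $\omega\in U_\chi$ has $\xi=0$, then $x=y=0$ in both factors. In that case $g_a\omega$ agrees with $\omega+g_a(0)$ in both factors, and so has the same $\nu,\nu'$ as $\omega$. Hence $N_aE_1\subseteq E_2$. Expanding the isometry condition now gives
\begin{equation}\label{eq:adj}
\langle N_au,u'\rangle=\langle u,N_au'\rangle\quad(u\in E_1,\ u'\in E).
\end{equation}

\emph{The product constraint.} By~\eqref{eq:comm} and~\eqref{eq:adj},
\begin{align*}
\langle N_1e_2,N_3e_4\rangle&=\langle N_3N_1e_2,e_4\rangle=\langle N_2N_3e_1,e_4\rangle\\
&=\langle N_3e_1,N_2e_4\rangle .
\end{align*}
We evaluate both ends using $\Lambda(g_ag_b(0))=e_a+e_b+N_ae_b$. The elements $g_1,g_2$ act trivially on the second factor, and $g_3,g_4$ act trivially on the first. The coordinates $(\nu,\nu')$ are therefore $(\ell_{i,j},0)$ for $N_1e_2$, $(0,\ell'_{k,j'})$ for $N_3e_4$, and $(0,0)$ for $N_3e_1$. The left end equals $\ell_{i,j}\ell'_{k,j'}$. The right end is zero, because $N_3e_1\in E_2$ and $N_2e_4\in E_1$.
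\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Size.} We have $|\mathcal{T}|\le t^24^\sigma$, $\dim V\le8^t|\mathcal{T}|$ and $\dim W\le52(4q^2+1)^{2t}$. Hence
\[
\log|\Omega|=2^{O(\sigma+t\log t)}.
\]
Take $t=\Theta(\sqrt{\log N/\log\log N})$ and $\sigma=\Theta(\log N/t)$, large enough that $K^t$ contains the clauses and the variables. This gives the claimed order for $\log|\Omega|$. The recursion in Lemma~\ref{lem:poly} involves at most $|K|^t\le|\Omega|$ monomials at each level, so the coloring is computable in time $\poly(|\Omega|)$.

\emph{Removing the colors.} Take a space $C=\mathbb{F}_2^c$ of size $\poly(|\Omega|)$. Assign a color to each vector of odd weight, using every color and giving the diagonal color to the unit vectors. Join distinct vertices $(\omega,u)$ and $(\tilde\omega,\tilde u)$ of $\Omega\times C$ if $u=\tilde u$, or if $u+\tilde u$ has odd weight and carries the color of $(\omega,\tilde\omega)$. If $G$ is regular and preserves the coloring, then $G\times C$ acts regularly on this graph. With Lemma~\ref{lem:complete}, this proves (i).

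A clique meets at most two of the layers $\Omega\times\{u\}$, by parity. A color determines the differences of the $H$-coordinates, so each point has at most $|\Omega|/4$ partners of any color. A clique meeting two layers thus has at most $|\Omega|/2$ vertices. The layers are therefore the maximum cliques.

In a regular Abelian group of automorphisms, the stabilizer of one layer stabilizes all layers and is regular on each. The matchings along the unit vectors force it to act identically on all of them. It therefore preserves every color, and Lemma~\ref{lem:sound} proves (ii).

\emph{The time bound.} Add $M\mathbf{I}$ to the adjacency matrix to obtain a positive definite $\bR$ with the same symmetries. Since $(\log\log M)^2/\log\log\log M=O(\log N)$, an algorithm with running time~\eqref{eq:lower} would solve 3SAT in time $\exp(N^{o(1)})$.\qed

\begin{remark}
These covariances have $\kappa=1$, and every nonzero residual of a regular group is at least $M^{-3}$. Under ETH, the dependence on $1/\eps$ in Theorem~\ref{thm:main} therefore cannot be replaced by dependence on $\log(1/\eps)$ for classes (A) and (F). No multiplicative approximation is possible for these classes in quasipolynomial time. The same obstruction applies to any method that combines a polynomial-time choice of basis with double-commutator eigenvalue problems and polynomial-time rounding.
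\end{remark}

\section{Discussion}

\subsection{Identifiability of the Matched Group}

By Theorem~\ref{thm:cover}, a bounded matrix has only quasipolynomially many lag functions on a group of order $M$, up to a fixed error. The exact count can be much larger. Write $\Aut(\bR)$ for the group of permutations commuting with $\bR$.

\begin{proposition}[Many Inequivalent Groups]\label{prop:many}
There is $c>0$ such that, for infinitely many $M=2^r$, some covariance $\bR$ has at least $\exp\exp(c(\log\log M)^2)$ matched regular copies of $\mathbb{Z}_2^r$ that are pairwise non-conjugate in $\Aut(\bR)$.
\end{proposition}

\begin{proof}
Take $\sigma=t$. The points are pairs $(x,w)$, where $x\in H$ and $w\in K[Z]$ has degree less than $q$. Thus $r=2^{O(t)}$. Color a pair of distinct points by $x+\tilde x$ and, if this sum is $h(z)$, also by $(w+\tilde w)(z)$. Number the colors and add a dominant constant diagonal to obtain $\bR$.

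For $f:K^t\to K$, let $T_f(x,w)=(x,w+P_f(Z,x))$. By~\eqref{eq:trans}, the color of $(T_f\omega,T_f\tilde\omega)$ is a function $c_f(\omega+\tilde\omega)$, with $c_f(h(z),0)=(h(z),f(z))$. Conjugating the translations by $T_f$ therefore gives a matched group $G_f$, and the functions $c_f$ are distinct.

If $g\in\Aut(\bR)$ conjugates $G_f$ to $G_{f'}$, then $T_{f'}^{-1}gT_f$ normalizes the translations and is affine over $\mathbb{F}_2$. Its linear part carries $c_f$ to $c_{f'}$. Each conjugacy class thus accounts for at most $2^{r^2}$ functions $f$, and there are at least $2^{2^{t^2}}$ functions.
\end{proof}

\subsection{Open Problems}

\begin{itemize}
\item[(O1)] \textbf{Polynomial time at fixed accuracy.} Theorem~\ref{thm:hard} does not exclude a polynomial-time scheme for constant $\eps$ and $\kappa$. The exponent in Theorem~\ref{thm:main} is large, and Algorithm~\ref{alg} is not a practical procedure.
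\item[(O2)] \textbf{Sparse covariances.} Can the dependence on $\kappa$ be removed at fixed $\eps$?
\item[(O3)] \textbf{Exact complexity.} Our reduction has superpolynomial size, so it does not prove NP-hardness. Is exact Abelian matching NP-complete, or can it be solved in time $\exp(M^{o(1)})$?
\end{itemize}

\section{Conclusion}

When no off-diagonal entry is much larger than the root-mean-square entry, a near-optimal transitive, regular or regular Abelian group can be selected in quasipolynomial time, without a generator basis or known coordinates. Under ETH, an exactly matched regular Abelian group cannot be found in that time. The same contrast appears unconditionally in the counts: the lag functions have a quasipolynomial cover at any fixed accuracy, although the number of inequivalent matched groups can exceed every quasipolynomial bound.

\appendix
\titleformat{\section}{\normalfont\large\scshape\centering}{\appendixname~\Alph{section}.}{0.5em}{}

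\section{Dense Assignment}

We prove Lemma~\ref{lem:qap} by the method of~\cite{afk}, keeping track of $\eps$. For a matrix $X$, put
\begin{gather*}
L_{xv}(X)=\frac1M\sum_{y,w}Q(x,v,y,w)X_{yw},\\
f(X)=\frac1M\sum_{x,v}X_{xv}L_{xv}(X).
\end{gather*}
Let $X^*$ be an optimal permutation matrix. By Lemma~\ref{lem:sample}, some $O(\eps^{-2}\log M)$ of its nonzero positions yield estimates $c_{xv}$ within $\eps/4$ of every $L_{xv}(X^*)$. Try all such lists. For each list, maximize $\sum X_{xv}c_{xv}$ over doubly stochastic $X$ subject to $|L_{xv}(X)-c_{xv}|\le\eps/4$ for all $x,v$. For the correct list, this linear program gives $f(X)\ge f(X^*)-\eps/2$.

To round $X$, consider
\[
F(X)=f(X)+\frac2M\sum_{x,v}X_{xv}.
\]
On substochastic matrices its partial derivatives lie in $[0,4/M]$. Write $X$ as a convex combination of at most $M^2$ matchings.

Two partial matchings with weights $a$ and $a'$ can be merged as follows. Their symmetric difference consists of alternating paths and cycles. Delete $O(\sqrt M)$ edges so that each component has $O(\sqrt M)$ edges. Independently in each component, keep the edges of the first matching with probability $a/(a+a')$, and otherwise keep those of the second. Keep the common edges, and give the new matching weight $a+a'$.

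The deletions reduce $F$ by $O((a+a')/\sqrt M)$. The random choices are independent and preserve the mean. If the components have $n_1,n_2,\dots$ edges, they reduce $F$ in expectation by at most
\[
(a+a')^2\sum_in_i^2/M^2=O((a+a')/\sqrt M).
\]
Since $F$ is quadratic, conditional expectations make the choices deterministic.

Merge the matchings in pairs for $O(\log M)$ rounds, and complete the last one to a permutation. Completion does not reduce $F$, and $F=f+2$ on doubly stochastic matrices. The total loss in $f$ is therefore $O(\log M/\sqrt M)$. If this bound exceeds $\eps/2$, exhaustive search over $S_M$ already meets the stated running time.\qed

\section{Listing Groups}

We prove Lemma~\ref{lem:list} by induction on the order. There are at most $n^{O(\log^2n)}$ groups of order at most $n$~\cite{pyber}. Every such group has at most $\log n$ generators. Its subgroups, automorphisms and isomorphisms to other groups can thus be listed in time $n^{O(\log n)}$, and we discard duplicates as we proceed. The simple groups are constructed from their classification.

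Each nontrivial group has a minimal normal subgroup $V$, which is a power of a simple group, and a quotient $Q$ that has already been listed.

If $V$ is non-Abelian, it has trivial center. The extension is then the pullback of $\Aut(V)\to\mathrm{Out}(V)$ along a homomorphism $Q\to\mathrm{Out}(V)$. List these homomorphisms by the images of generators.

If $V$ is elementary Abelian, list its $Q$-module structures in the same way and compute $H^2(Q,V)$ by linear algebra. A cohomology class is determined by a group of order at most $n$, an embedding of $V$, and a surjection onto $Q$. There are therefore at most $n^{O(\log^2n)}$ classes, and we form the extension for each.\qed

\end{document}
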